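# Multiplier rules for relaxed quasiconvex minimax problems with Gaussian measure in place of interior points

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study minimax problems with finitely many objective and constraint functions on a normed space. The sublevel sets of the $r$ active functions are assumed convex and Borel only at the point under test. Fix a centred Radon Gaussian measure, and let $p$ be the measure of the cone of feasible descent directions of these functions. We prove that a residual $R$ of the multiplier rule satisfies $R\le p\le R^{1/r}$. The estimate needs no constraint qualification, does not depend on the dimension, and has optimal exponents. If the descent directions and the feasible directions each have positive measure, then $p=0$ is equivalent to an exact rule with measurable linear multipliers. The star subdifferential rule of Diem and Khanh follows. For closed convex constraint sets in a separable Banach space, we remove their constraint qualification by allowing measurable constraint multipliers.

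**Keywords:** minimax problems, optimality conditions, star subdifferentials, measurable linear functionals, Gaussian correlation inequality

## 1. Introduction

Multiplier rules are usually obtained by separating convex sets, and in infinite dimensions separation usually relies on interior points. Many natural constraint sets, such as the positive cone of $\ell^2$, have none. The difficulty is pronounced in quasiconvex optimization, where multipliers are normals to sublevel sets. Linh and Penot (2006) proved rules of this kind for quasiconvex programs. Khanh, Quyen and Yao (2011) required convexity of the sublevel sets only at the point under test. Suzuki (2019, 2021) studied constraint qualifications and necessary and sufficient conditions with Greenberg–Pierskalla subdifferentials.

For minimax problems, Theorem 1 of Diem and Khanh (2014) provides a nonzero sum of star subgradients of the objectives whose negative is a sum of star subgradients of the constraints. It assumes that the strict sublevel sets of the objectives have a common interior point. It also assumes that the sublevel set of one active constraint meets the interiors of all the others at a common point.

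Several approaches avoid such assumptions. Caro, Correa and Hantoute (2026) describe normals to sublevel sets of quasiconvex suprema by closed convex hulls of approximate normals, under a closure condition. Scott (2025), building on the facial reduction of Borwein and Wolkowicz (1981), obtains exact formulas in $\mathbb R^n$ after restriction to an affine subspace. In general vector spaces, Gorokhovik (2020) separates by step-affine functions and Scott (2026) by maps into ordered spaces. Borwein and Lewis (1992) use quasi relative interiors when a convex set is cut by finitely many linear constraints.

We keep real-valued linear multipliers and measure the size of a cone by a Gaussian measure. Theorem 1 bounds a residual of the multiplier rule, from both sides, by the probability that a random direction is a feasible descent direction for the active functions. It applies at every feasible point where the cones of directions are convex and measurable. It also gives an exact rule, with measurable multipliers, when the two interiority assumptions are replaced by positivity of two probabilities. For closed convex constraint sets in a separable Banach space, Theorem 3 shows that a suitable measure always exists, so that no constraint qualification remains. We know of no earlier multiplier rule of either kind. The main tool is the Gaussian correlation inequality of Royen (2014), as extended to sets with a common barycentre by Nakamura and Tsuji (2025).

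Section 2 fixes the notation and presents the Gaussian tools. Section 3 contains the necessary and the sufficient conditions, together with examples that show their limits.

## 2. Preliminaries

Let $X$ be a real normed space with dual $X^*$. For $\bar x\in\operatorname{cl}L$, write
$$N(L,\bar x):=\{x^*\in X^*:\langle x^*,x-\bar x\rangle\le0\ \ \forall x\in L\}.$$
For $f:X\to\mathbb R\cup\{+\infty\}$ finite at $\bar x$, put $L_f(\bar x):=\{f\le f(\bar x)\}$ and $L_f^<(\bar x):=\{f<f(\bar x)\}$. The star subdifferentials are
$$\partial^\nu f(\bar x):=N(L_f(\bar x),\bar x),\qquad \partial^\circledast f(\bar x):=N(L_f^<(\bar x),\bar x).$$

A cone is a set stable under multiplication by positive numbers. The cone of directions of $L$ at $\bar x$ is
$$D(L):=\{d\in X:\bar x+td\in L\text{ for all sufficiently small }t>0\}.$$
For convex $L$ it has the following properties.

- $D(L)=\bigcup_N\bigcap_{n\ge N}n(L-\bar x)$. This cone is convex, and it is Borel if $L$ is.
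- If $\bar x\in L$, then $D(L)=\mathbb R_+(L-\bar x)$.
- If $\bar x\in\operatorname{cl}L$, then $\operatorname{int}L-\bar x\subseteq D(L)$. If $L$ is also open, then $D(L)=\bigcup_{t>0}t(L-\bar x)$ is open.

A *Gaussian measure* will mean a centred Radon Gaussian probability measure $\gamma$ on $X$, possibly degenerate. The following facts are in Bogachev (1998, Chapters 2 and 3). There are biorthogonal families $e_l\in X$ and $e_l^*\in X^*$, finite or countable, such that $\gamma$ is the law of an almost surely convergent series
$$\xi=\sum_l\zeta_le_l \tag{1}$$
with independent standard normal $\zeta_l$. The closure of $X^*$ in $L^2(\gamma)$ is the Hilbert space
$$X_\gamma^*=\Big\{\sum_l a_le_l^*:\sum_l a_l^2<\infty\Big\}$$
of *measurable linear functionals*. Its norm is denoted by $\|\cdot\|_\gamma$. Its elements are jointly normal and centred, so a nonzero element vanishes only on a null set. The Cameron–Martin space $H_\gamma$ is the linear space of vectors whose translations preserve the null sets of $\gamma$. It contains every $e_l$.

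We define the *Gaussian star subdifferentials* by
$$\partial_\gamma^\nu f(\bar x):=\{u\in X_\gamma^*:u\le0\ \ \gamma\text{-a.e. on }D(L_f(\bar x))\},$$
$$\partial_\gamma^\circledast f(\bar x):=\{u\in X_\gamma^*:u\le0\ \ \gamma\text{-a.e. on }D(L_f^<(\bar x))\}.$$
Every ordinary star subgradient defines an element of the corresponding set.

Let $\gamma_n$ be the standard Gaussian measure on $\mathbb R^n$. We use three published results.

**(F1)** (Prékopa, 1973; Borell, 1974.) Marginals of log-concave functions are log-concave. If $\nu$ is a Gaussian measure and $K$ is convex and Borel, then $x\mapsto\nu(K-x)$ is log-concave.

**(F2)** (Royen, 2014; see also Latała and Matlak, 2017.) For symmetric convex $K,K'\subseteq\mathbb R^n$, one has $\gamma_n(K\cap K')\ge\gamma_n(K)\gamma_n(K')$. Induction and integration over level sets give
$$\int\prod_s w_s\,d\gamma_n\ge\prod_s\int w_s\,d\gamma_n$$
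for finitely many even log-concave functions $w_s$.

**(F3)** (Local limit theorem; Bhattacharya and Ranga Rao, 1976, Section 19.) If independent, identically distributed vectors in $\mathbb R^n$ have a bounded density and finite second moments, then the densities of their centred normalized sums converge uniformly to a nondegenerate normal density.

The next lemma is a dual form of the inequality of Nakamura and Tsuji (2025), and the self-convolution method in its proof is the one they use. We derive the version needed here from (F1)–(F3).

**Lemma 1.** *If $\varphi_1,\dots,\varphi_r:\mathbb R^n\to[0,1]$ are log-concave, then*
$$\inf_{a_1+\dots+a_r=0}\ \prod_{s=1}^r\int\varphi_s(z)e^{\langle a_s,z\rangle}\,d\gamma_n(z)\ \le\ \int\prod_{s=1}^r\varphi_s\,d\gamma_n .$$

**Proof.** Assume that no $\varphi_s$ is identically zero, since otherwise both sides vanish. The functions $z\mapsto\sup_y\varphi_s(y)e^{-l|z-y|}$ are positive and log-concave, and they lie between $\varphi_s$ and $1$. As $l\to\infty$, they converge to $\varphi_s$ off the boundary of the convex set $\{\varphi_s>0\}$, hence almost everywhere. By dominated convergence, it suffices to treat positive, and therefore continuous, functions $\varphi_s$.

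The function $\Lambda_s(a):=\log\int\varphi_se^{\langle a,\cdot\rangle}d\gamma_n$ is smooth and tends to $+\infty$ as $|a|\to\infty$. So $\sum_s\Lambda_s(a_s)$ attains its minimum subject to $\sum_sa_s=0$. At a minimizer, all the gradients $\nabla\Lambda_s(a_s)$ equal one vector $b$. Thus
$$\psi_s:=\varphi_s\exp\big(\langle a_s,\cdot\rangle-\Lambda_s(a_s)\big)$$
are log-concave probability densities with respect to $\gamma_n$, with common mean $b$. The assertion is that $\Theta:=\int\prod_s\psi_s\,d\gamma_n\ge1$.

Define
$$(T\psi)(z):=\int\psi\Big(\frac{z+w}{\sqrt2}\Big)\psi\Big(\frac{z-w}{\sqrt2}\Big)\,d\gamma_n(w).$$
The operator $T$ preserves log-concavity by (F1), and it preserves the existence of a bound $\psi\le Ce^{\langle a,\cdot\rangle}$. If independent vectors $Z,Z'$ have $\gamma_n$-density $\psi$, then $(Z+Z')/\sqrt2$ has $\gamma_n$-density $T\psi$. For fixed $z$, the integrand is even and log-concave in $w$. Orthogonal invariance of $\gamma_n\otimes\gamma_n$ and (F2) therefore give
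$$\Theta^2=\iint\prod_s\psi_s\Big(\frac{z+w}{\sqrt2}\Big)\psi_s\Big(\frac{z-w}{\sqrt2}\Big)\,d\gamma_n(w)\,d\gamma_n(z)\ge\int\prod_sT\psi_s\,d\gamma_n.$$

Let $N=2^l$, and let $\rho_{s,N}$ be the Lebesgue density of the centred normalized sum of $N$ independent vectors with law $\psi_s\gamma_n$. Iterate the last inequality $l$ times. Since the Lebesgue density of $\gamma_n$ is at most $1$,
$$\Theta^N\ge\int\prod_sT^l\psi_s\,d\gamma_n\ge\int\prod_s\rho_{s,N}(z-\sqrt N\,b)\,dz=\int\prod_s\rho_{s,N}(z)\,dz.$$
By (F3) and Fatou's lemma, the last integral has a positive lower limit as $l\to\infty$. Hence $\Theta\ge1$. □

The problem we study is
$$\text{(P)}\qquad \min_{x\in X}\ \max_{i\in I}f_i(x)\quad\text{subject to}\quad g_j(x)\le0,\ \ j\in J,$$
where $I,J$ are disjoint nonempty finite sets and $f_i,g_j:X\to\mathbb R\cup\{+\infty\}$.

## 3. Multiplier rules for the minimax problem (P)

Let $\bar x$ be feasible, with finite objective value $\bar q$. Following Diem and Khanh (2014), put $g:=\max_jg_j$ and
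$$I(\bar x):=\{i:f_i(\bar x)=\bar q\},\qquad J(\bar x):=\{j:g_j(\bar x)=g(\bar x)\}.$$
The indices in $S:=I(\bar x)\cup J(\bar x)$ are called active, and $r:=|S|$. For active indices, write $L_i:=L_{f_i}^<(\bar x)$, $L_j:=L_{g_j}(\bar x)$ and $D_s:=D(L_s)$. The cones of descent directions and of feasible directions are
$$A:=\bigcap_{i\in I(\bar x)}D_i,\qquad G:=\bigcap_{j\in J(\bar x)}D_j.$$
For a Gaussian measure $\gamma$, set
$$p:=\gamma(A\cap G),\qquad R:=\inf\Big\{\prod_{s\in S}\int_{D_s}e^{\langle x_s^*,d\rangle}\,d\gamma(d)\ :\ x_s^*\in X^*,\ \sum_{s\in S}x_s^*=0\Big\}.$$
The number $R$ is a residual of the multiplier rule. Indeed, if star subgradients $x_s^*$ sum to zero and are not all zero in $X_\gamma^*$, then their large multiples show that $R=0$.

We refer to the following conditions.

(i) The cones $D_s$, $s\in S$, are convex and $\gamma$-measurable. This holds if the sets $L_s$ are convex and Borel.

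(ii) The functions with inactive indices are upper semicontinuous at $\bar x$.

(iii) (constraint qualification) $\gamma(G)>0$.

(iv) (regularity of the objectives) $\gamma(A)>0$.

**Theorem 1** *(necessary optimality condition). Let $\bar x$ be feasible, let $\gamma$ be a Gaussian measure on $X$, and assume* (i).

(a) *One has*
$$R\le p\le R^{1/r}. \tag{2}$$
*If $\bar x$ is a local solution of* (P) *and* (ii) *holds, then $p=R=0$.*

(b) *For every $\varepsilon>p^{1/r}$, there are $x_s^*\in X^*$ and $\alpha_s\in\mathbb R$ with $\sum_sx_s^*=0$, $\sum_s\alpha_s=0$ and*
$$\gamma\{d\in D_s:\langle x_s^*,d\rangle\ge\alpha_s+\tau\}\le\varepsilon e^{-\tau}\qquad(s\in S,\ \tau\ge0). \tag{3}$$
*If also $r\varepsilon<\min\{\gamma(A),\gamma(G)\}$, then $\sum_{i\in I(\bar x)}x_i^*\ne0$.*

(c) *Under* (iii) *and* (iv), *$p=0$ if and only if the set*
$$\sum_{i\in I(\bar x)}\partial_\gamma^\circledast f_i(\bar x)\ \cap\ \Big(-\sum_{j\in J(\bar x)}\partial_\gamma^\nu g_j(\bar x)\Big) \tag{4}$$
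*has a nonzero element. In particular, it has one at every local solution satisfying* (i)–(iv).

(d) *Suppose that $\gamma$ has full support and that $L_s$ is convex, with $\operatorname{int}L_s\ne\emptyset$ and $\bar x\in\operatorname{cl}L_s$. Then the summand with index $s$ in* (4) *equals the ordinary star subdifferential.*

**Proof.** (a) If $\sum_sx_s^*=0$, Hölder's inequality gives
$$p=\int\prod_s\big(1_{D_s}e^{x_s^*}\big)^{1/r}d\gamma\le\prod_s\Big(\int_{D_s}e^{x_s^*}d\gamma\Big)^{1/r}.$$
This proves the second inequality in (2).

For the first, choose a $\sigma$-compact subset of $D_s$ with the same measure as $D_s$. Its convex hull $K_s$ is $\sigma$-compact and lies in $D_s$. With the notation of (1), define
$$\varphi_{s,n}(z):=\mathbb P\Big(\sum_{l\le n}z_le_l+\sum_{l>n}\zeta_le_l\in K_s\Big),\qquad z\in\mathbb R^n.$$
This function is log-concave by (F1). The variable $\varphi_{s,n}(\zeta_1,\dots,\zeta_n)$ is the conditional probability of $\{\xi\in K_s\}$ given $\zeta_1,\dots,\zeta_n$. Consequently, for $x^*=\sum_{l\le n}a_le_l^*$,
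$$\int_{D_s}e^{x^*}d\gamma=\int\varphi_{s,n}(z)e^{\langle a,z\rangle}d\gamma_n(z).$$
Lemma 1 yields $R\le\int\prod_s\varphi_{s,n}\,d\gamma_n$. By martingale convergence, the conditional probabilities tend almost surely to the indicators of $\{\xi\in K_s\}$. (If (1) is a finite sum, they equal these indicators at its last index.) So the right-hand side tends to $p$, and (2) follows.

Under (ii), any $d\in A\cap G$ makes $\bar x+td$ feasible, with objective value less than $\bar q$, for all small $t>0$. Hence $A\cap G=\emptyset$ at a local solution.

(b) By (a), there are $x_s^*$ with sum zero such that the numbers $m_s:=\int_{D_s}e^{x_s^*}d\gamma$ have product less than $\varepsilon^r$. Choose positive $m_s'\ge m_s$ with product $\varepsilon^r$, and put $\alpha_s:=\log(m_s'/\varepsilon)$. Then $\sum_s\alpha_s=0$, and Markov's inequality gives (3).

If $r\varepsilon<\min\{\gamma(A),\gamma(G)\}$, there are $d\in A$ and $d'\in G$ outside all the sets in (3) with $\tau=0$. For $x^*:=\sum_{i\in I(\bar x)}x_i^*$, summation gives
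$$\langle x^*,d\rangle<\sum_{i\in I(\bar x)}\alpha_i<\langle x^*,d'\rangle.$$
Thus $x^*\neq0$.

(c) An element of (4) is nonpositive a.e. on $A$ and nonnegative a.e. on $G$. If it is nonzero, its zero set is null, and so $p=0$.

Conversely, let $p=0$, and put $\delta_s:=\gamma(D_s)>0$. We proceed in four steps.

*Step 1: passage to a limit.* By (a), there are $x_{s,n}^*\in X^*$ with $\sum_sx_{s,n}^*=0$ such that the numbers
$$\beta_{s,n}:=\log\int_{D_s}e^{x_{s,n}^*}d\gamma$$
satisfy $\sum_s\beta_{s,n}\to-\infty$. The Jensen and Cauchy–Schwarz inequalities give
$$\beta_{s,n}\ge\log\delta_s-\delta_s^{-1/2}\|x_{s,n}^*\|_\gamma.$$
Hence $t_n:=\max_s\|x_{s,n}^*\|_\gamma\to\infty$. Put $u_{s,n}:=x_{s,n}^*/t_n$ and $c_{s,n}:=\beta_{s,n}/t_n$. For large $n$, the numbers $c_{s,n}$ are bounded below and have nonpositive sum, so they are bounded.

Pass to a subsequence along which $u_{s,n}\to u_s$ weakly in $X_\gamma^*$, $c_{s,n}\to c_s$, and $\|u_{s_0,n}\|_\gamma=1$ for a fixed index $s_0$. Then $\sum_su_s=0$ and $\sum_sc_s\le0$. Since $\int_{D_s}\exp\big(t_n(u_{s,n}-c_{s,n})\big)d\gamma=1$, we have
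$$\int_{D_s}(u_{s,n}-c_{s,n})_+\,d\gamma\le1/t_n. \tag{5}$$
Testing the weak convergence against indicators of measurable subsets of $D_s$, we obtain
$$u_s\le c_s\quad\text{a.e. on }D_s. \tag{6}$$

*Step 2: the $u_s$ are not all zero.* Suppose that they are. Then (6) gives $c_s\ge0$, and hence $c_s=0$, for every $s$. By (5) and weak convergence,
$$\int_{D_{s_0}}|u_{s_0,n}|\,d\gamma=2\int_{D_{s_0}}(u_{s_0,n})_+\,d\gamma-\int_{D_{s_0}}u_{s_0,n}\,d\gamma\to0.$$
But $u_{s_0,n}$ is standard normal, so $\gamma\{|u_{s_0,n}|\le\delta_{s_0}/2\}\le\delta_{s_0}/2$. The left-hand side is therefore at least $\delta_{s_0}^2/4$, a contradiction.

*Step 3: $u_s\le0$ a.e. on $D_s$.* Suppose that $B:=\{d\in D_s:u_s(d)>\eta\}$ has positive measure for some $\eta>0$. Take $N$ with $\eta\sqrt N>c_s$, and let $\xi_1,\dots,\xi_N$ be independent with law $\gamma$. The vector $\sigma:=N^{-1/2}\sum_l\xi_l$ also has law $\gamma$, and
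$$u_s(\sigma)=N^{-1/2}\sum_lu_s(\xi_l)\quad\text{almost surely}.$$
This identity is clear for continuous functionals and passes to $L^2$ limits. With positive probability, all $\xi_l$ belong to $B$. On that event $\sigma\in D_s$, because $D_s$ is a convex cone, and $u_s(\sigma)>c_s$ almost surely. This contradicts (6).

*Step 4: the objective part is nonzero.* By Step 3, $u:=\sum_{i\in I(\bar x)}u_i=-\sum_{j\in J(\bar x)}u_j$ belongs to (4). Suppose that $u=0$. Almost everywhere on $A$, the $u_i$ are nonpositive and have sum zero, so each of them vanishes there. By (iv), all $u_i$ are zero. By (iii), the same argument applies to the $u_j$. This contradicts Step 2.

(d) Let $u=\sum_la_le_l^*$ be nonpositive a.e. on $D_s$. The space $E:=\operatorname{span}\{e_l\}$ is dense, since $\gamma$ has full support. Define a linear functional $\ell$ on $E$ by $\ell(e_l):=a_l$.

Take $e\in E\cap(\operatorname{int}L_s-\bar x)$ and a ball $B$ centred at $0$ with $e+B\subseteq D_s$. Since $e\in H_\gamma$,
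$$u(d)+\ell(e)=u(d+e)\le0\quad\text{for a.e. }d\in B.$$
Moreover $\gamma(B)>0$, and $\int_Bu\,d\gamma=0$ by symmetry. Hence $\ell(e)\le0$.

Thus $\ell$ is bounded above on a nonempty open subset of $E$, and it extends to some $x^*\in X^*$. By density and convexity, $x^*\in N(L_s,\bar x)$. By (1), $x^*=u$ a.e. The opposite inclusion was noted in Section 2. □

Apart from the assertions about local solutions, the proofs of (a)–(c) apply to any finite family of convex measurable cones divided into two groups. This allows us to recover the rule of Diem and Khanh in every normed space, including its exceptional constraint.

**Corollary 1** *(Diem and Khanh, 2014). Let $\bar x$ be a local solution of* (P) *that is not a local solution of the unconstrained problem. Assume* (ii), *and let the sets $L_s$, $s\in S$, be convex. Suppose that, for some $t\in J(\bar x)$,*
$$\bigcap_{i\in I(\bar x)}\operatorname{int}L_i\ne\emptyset,\qquad L_t\cap\bigcap_{j\in J(\bar x)\setminus\{t\}}\operatorname{int}L_j\ne\emptyset. \tag{7}$$
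*Then $\sum_{i\in I(\bar x)}\partial^\circledast f_i(\bar x)\cap\big(-\sum_{j\in J(\bar x)}\partial^\nu g_j(\bar x)\big)$ has a nonzero element.*

**Proof.** Since $\bar x$ is not a local unconstrained solution, it lies in the closure of every $L_s$. For $s\ne t$, put $U_s:=\operatorname{int}D_s$. Then $L_s-\bar x\subseteq\operatorname{cl}U_s$. The open convex cone $W:=\bigcap_{s\ne t}U_s$ misses $D_t$.

Put $U_t:=D_t-W$ if $W\ne\emptyset$, and $U_t:=X$ otherwise. This is an open convex cone whose closure contains $L_t-\bar x$. Since $W+W\subseteq W$, we have $\bigcap_sU_s=\emptyset$. By (7), there are balls of a common radius $\rho>0$, with centres $a$ and $b$, contained in $\bigcap_{i\in I(\bar x)}U_i$ and $\bigcap_{j\in J(\bar x)}U_j$, respectively.

Let $F$ be a finite-dimensional subspace containing $a$ and $b$. Apply (c) to the cones $U_s\cap F$ and a nondegenerate Gaussian measure on $F$. We obtain $u_s^F\in F^*$, nonpositive on $U_s\cap F$, with sum zero and with $u^F:=\sum_{i\in I(\bar x)}u_i^F\ne0$. The two balls give
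$$\rho\sum_s\|u_s^F\|\le u^F(b-a).$$
Normalize so that $u^F(b-a)=1$, and extend each $u_s^F$ to $X$ without changing its norm. As $F$ increases, these tuples have a weak* cluster point $(x_s^*)$. It satisfies $x_s^*\le0$ on $U_s$, $\sum_sx_s^*=0$, and $\sum_{i\in I(\bar x)}\langle x_i^*,b-a\rangle=1$. In particular, $x_s^*\in N(L_s,\bar x)$. □

**Remark 1.** (i) Parts (a) and (b) use only continuous multipliers and require neither optimality nor a qualification. They give no information if some $D_s$ is null, so $\gamma$ must be adapted to the data. Theorem 3 describes such a choice for the constraints.

(ii) Conditioning on finitely many Gaussian coordinates is a standard way to transfer log-concavity to infinite dimensions; see Feyel and Üstünel (2000). Here it is the reason why the cones need not be closed.

In the first example, Theorem 1 applies although the conclusion of Corollary 1 is false. Thus discontinuous multipliers cannot be avoided in (c).

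**Example 1.** On $X=\ell^2\times\ell^2$, take the single objective and the two constraints
$$f(x,y)=-\sum_{n\ge1}\frac{x_n}{n},\qquad g_\pm(x,y)=\sup_{n\ge1}\Big(\frac{x_n}{n}\pm y_n\Big).$$
All three functions are convex and continuous. The feasible set is $G=\{(x,y):n|y_n|\le-x_n\ \forall n\}$, and $\bar x=0$ is a solution.

Since $\partial^\circledast f(0)=\mathbb R_+f$, the ordinary rule would give $-f=v_++v_-$ with $v_\pm\in\partial^\nu g_\pm(0)$. On the $n$th coordinate plane, $v_\pm$ must be a nonnegative multiple of $x_n/n\pm y_n$, and both multiples must equal $1/2$. Then $v_+$ takes the value $1/2$ at every standard basis vector of the second factor, which contradicts continuity.

Now let $\gamma$ be the law of
$$x_n=-2^{-n}\eta_0+8^{-n}\eta_n,\qquad y_n=8^{-n}\eta_n'/n,$$
where all the variables $\eta$ and $\eta'$ are independent and standard normal. With positive probability, $\eta_0\ge1$ and $|\eta_n|,|\eta_n'|\le2^n$ for all $n\ge1$. On this event $(x,y)\in G$. Thus (iii) holds, and $\gamma(A)=1/2$. The series
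$$v_\pm=\frac12\sum_n\Big(\frac{x_n}{n}\pm y_n\Big)$$
converge in $L^2(\gamma)$ and provide the multipliers in (4).

**Example 2** (the exponents are optimal). Let $X=\mathbb R^{r+1}$, with coordinates $z_0,\dots,z_r$. Take $\gamma=\gamma_{r+1}$, $\bar x=0$, and the functions $|z_s|-\theta z_0$, $s=1,\dots,r$, where $\theta>0$. The first is the objective and the others are constraints. Up to null sets, $D_s=\{|z_s|\le\theta z_0\}$. Each of these cones has measure $\delta=\pi^{-1}\arctan\theta$, and, for fixed $r$,
$$p=\int_0^\infty\gamma_1([-\theta t,\theta t])^r\,d\gamma_1(t)\asymp\theta^r\qquad(\theta\to0).$$
The cones have the same barycentre, so Jensen's inequality shows that zero multipliers are optimal in the definition of $R$. Hence $R=\delta^r\asymp p$.

Next, let $\sum_sx_s^*=0$ and $\sum_s\alpha_s=0$. For each $z_0$, some $s$ satisfies $\langle x_s^*,(z_0,0)\rangle\ge\alpha_s$. For this $s$ and any $z'$, the same inequality holds at one of the points $(z_0,\pm z')$. The measures in (3) with $\tau=0$ therefore sum to at least $\delta/2\asymp p^{1/r}$. So the exponent in (b) cannot be increased.

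Finally, if all the cones coincide up to null sets, zero multipliers give $R\le p^r$. The second inequality in (2) is then an equality.

**Example 3** (condition (iii) cannot be deleted for a prescribed measure). On $\mathbb R^2$, take $\gamma=\gamma_2$, $f(x)=x_1$ and $g_\pm(x)=x_1^2\pm x_2$. The only feasible point is $0$, and $G=\{0\}$. Conditions (i), (ii) and (iv) hold. The two sets intersected in (4) are a horizontal ray and the vertical axis, so their intersection is $\{0\}$.

The converse of Theorem 1 requires the measure to detect all feasible directions.

**Theorem 2** *(sufficient optimality condition). Let $\bar x$ be feasible, with $g(\bar x)=0$. Let the sets $L_s$, $s\in S$, be convex, and let each $L_i$, $i\in I(\bar x)$, be open with $\bar x\in\operatorname{cl}L_i$. Assume* (i) *and* (iii), *and suppose that $G\cap H_\gamma$ is dense in $G$. If $p=0$, then $\bar x$ is a global solution of* (P). *In particular, this is so if $R=0$ or if* (4) *has a nonzero element.*

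**Proof.** Suppose that a feasible $x$ has objective value less than $\bar q$. Then $x\in L_s$ for every $s\in S$, so $x-\bar x\in A\cap G$. The cone $A$ is open. Hence there is $h\in G\cap H_\gamma$ such that $A$ contains a ball of some radius $\eta>0$ about $h$.

By (iii), $G_M:=\{d\in G:\|d\|\le M\}$ has positive measure for some $M$. For $t>M/\eta$, we have $th+G_M\subseteq A\cap G$. This translate has positive measure because $th\in H_\gamma$, so $p>0$. The last assertion follows from (2) and the first paragraph of the proof of Theorem 1(c). □

We now construct the measure from the constraints. This removes the second condition in (7).

**Theorem 3** *(optimality condition without constraint qualification). Let $X$ be a separable Banach space, let $g(\bar x)=0$, and let the sets $L_j$, $j\in J(\bar x)$, be closed and convex, with intersection $C$. There is a Gaussian measure $\gamma$, depending only on $C$ and $\bar x$, with the following properties.*

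(a) *Condition* (iii) *holds, and $G\cap H_\gamma$ is dense in $G$. The measure has full support unless $C$ lies in a closed hyperplane.*

(b) *Assume* (ii). *Suppose that the sets $L_i$, $i\in I(\bar x)$, are convex with a common interior point, and that $\bar x$ is not a local solution of the unconstrained problem. If $\bar x$ solves* (P), *then there is $x^*\in X^*\setminus\{0\}$ such that*
$$x^*\in\sum_{i\in I(\bar x)}\partial^\circledast f_i(\bar x),\qquad -x^*\in\sum_{j\in J(\bar x)}\partial_\gamma^\nu g_j(\bar x), \tag{8}$$
*where the second inclusion is read in $X_\gamma^*$. If the sets $L_i$ are open, the existence of such an $x^*$ is also sufficient for $\bar x$ to solve* (P).

**Proof.** (a) Let $(c_l)_{l\ge1}$ be dense in the intersection of $C-\bar x$ with the closed unit ball. Put $c_0:=\sum_{l\ge1}2^{-l}c_l$, as in the usual construction of a quasi relative interior point (see Borwein and Lewis, 1992). Let $\gamma$ be the law of
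$$\eta_0c_0+\sum_{l\ge1}4^{-l}\eta_lc_l,$$
with independent standard normal $\eta_l$.

With positive probability, $\eta_0\ge1$ and $|\eta_l|\le2^l$ for all $l\ge1$. The random vector is then a combination of the $c_l$, $l\ge1$, with nonnegative summable coefficients. Since $C$ is closed and convex, it belongs to $\mathbb R_+(C-\bar x)=G$. This proves (iii).

Shifting one variable $\eta_l$ preserves null sets, so $c_l\in H_\gamma$. The rays through the $c_l$ are dense in $G$. The support of $\gamma$ is closed, nonempty and invariant under translations by $\operatorname{span}\{c_l\}$. This span is dense unless $C$ lies in a closed hyperplane.

(b) Let $\bar x$ solve (P). By (ii), it is a local solution of the problem with the same objectives and the single constraint $\operatorname{dist}(x,C)\le0$. For one constraint, the second condition in (7) is automatic. Corollary 1 gives a nonzero $x^*\in\sum_{i\in I(\bar x)}\partial^\circledast f_i(\bar x)$ that is nonnegative on $G$.

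If $x^*=0$ in $X_\gamma^*$, then (8) holds with zero constraint multipliers. Otherwise, apply Theorem 1(c) to the original constraints and the single objective $x^*$. Its descent cone $\{x^*<0\}$ has measure $1/2$ and misses $G$. We obtain a nonzero $u\in-\sum_{j\in J(\bar x)}\partial_\gamma^\nu g_j(\bar x)$ that is nonpositive a.e. on $\{x^*<0\}$.

Write $u=\lambda x^*+w$, where $w$ is orthogonal to $x^*$ and hence independent of it. If $w\ne0$, then $u>0$ on a subset of $\{-1<x^*<0\}$ of positive measure. So $w=0$ and $\lambda>0$. Dividing by $\lambda$ gives (8).

Conversely, assume (8), and let the sets $L_i$ be open. Then $x^*<0$ on the open cone $A$, whereas $x^*\ge0$ a.e. on $G$. Hence $p=0$, and Theorem 2 applies by (a). □

**Remark 2.** If $C$ lies in a closed hyperplane, the second inclusion in (8) concerns only the closed span of $C-\bar x$. This resembles the restriction made in facial reduction, and Example 3 shows that some restriction is needed. Otherwise $\gamma$ has full support, and by Theorem 1(d) only constraints whose sublevel sets have empty interior can carry discontinuous multipliers.
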